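# For which losses does nonparametric active learning help?

Claude

*Autonomous unpublished manuscript*

## Abstract

Under Hölder smoothness, choosing which points to label improves the rate of convergence in classification, but not in least-squares regression. We identify the property of the loss behind this difference. We consider $M$ classes, an arbitrary separable metric space, and a regression function $\eta$ that is smooth of known order $1/\gamma$ with respect to the probability of balls, with a large enough smoothness constant. The law of $\eta(X)$ is dominated by a known doubling density, of dimension at most $\gamma$, on a convex body inside the open simplex. For every bounded loss, we determine the active and passive minimax excess risks up to constants that do not depend on the loss. When the dominating density is uniform, which requires $M-1\le\gamma$, and the problem is not trivial, the ratio of the two risks tends to zero if and only if the Laplacian of the conditional Bayes risk is a singular measure. Every exponent between those of classification and regression occurs, and some strictly proper scoring rules gain as much as classification does.

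## 1 Introduction

An active learner sees unlabeled points and pays for each label it chooses to look at. The basic question is when this choice saves labels. For nonparametric problems, two opposite answers are known. With the 0-1 loss, smoothness $\alpha\le1$, margin exponent $\beta\le d/\alpha$ and dimension $d$, the passive rate $n^{-\alpha(\beta+1)/(2\alpha+d)}$ improves to $n^{-\alpha(\beta+1)/(2\alpha+d-\alpha\beta)}$, up to logarithms (Minsker, 2012; Locatelli et al., 2017). With the squared loss, the rate over a Hölder class does not improve (Castro et al., 2005).

Ndjia Njike and Siebert (2022) obtained the faster rate for $M$ classes, assuming a doubling marginal and smoothness with respect to the probability of balls. They proposed other misclassification costs as the next step. We study all bounded losses at once, with no doubling assumption on the marginal. Write $\gamma=d/\alpha$.

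- **A formula for the minimax risk.** Each dyadic cube of the simplex has a value, set by the loss, and a price in labels. Buy cubes in decreasing order of value per label until $n$ labels are spent. Up to constants, the active minimax risk is $n$ times the value per label at that point (Theorem 5.1).
- **A criterion for a gain.** Suppose $\eta(X)$ has a bounded density. Every nontrivial loss then has the passive rate $n^{-2/(\gamma+2)}$. The active risk is of smaller order exactly when the curvature of the conditional Bayes risk is a singular measure (Theorem 5.2).
- **The range of gains.** In the same setting, no nontrivial loss has an active rate faster than $n^{-2/(\gamma+1)}$. Every nontrivial finite cost matrix attains this rate. So does a strictly proper scoring rule, although its optimal action reveals $\eta(x)$ at every $x$ (Section 6). A gain therefore does not require regions where the optimal decision is constant.

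The learner knows the parameters of the assumptions, and the lower bounds need a large enough smoothness constant. The two-sided formula is for class probabilities bounded away from zero. The criterion also holds on the whole simplex.

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 describes the algorithm, Section 5 states the results, and Section 6 works out examples. Section 7 concludes. The longer proofs are in the Supplementary Materials.

## 2 Related works

**Active learning.** After Castro and Nowak (2008), rates for smooth regression functions under the 0-1 loss were obtained by Minsker (2012), Locatelli et al. (2017) and Hanneke (2018). Kpotufe et al. (2022) showed that ties between classes can remove the gain. These works fix the loss and vary the distribution, and their upper and lower bounds differ by logarithmic factors.

**Nearest neighbors.** Our smoothness condition is due to Chaudhuri and Dasgupta (2014). Estimating $\eta$ at a prototype from the labels of its neighbors follows Kontorovich et al. (2016), Hanneke (2018) and Ndjia Njike and Siebert (2022). Linking prototypes across scales is a familiar device in proximity search (Krauthgamer and Lee, 2004).

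**Other losses.** Reeve and Brown (2017) found passive rates for cost matrices. Shekhar et al. (2019) studied active learning with abstention. The closest work is Ndjia Njike and Siebert (2023), which treats finitely many actions on $[0,1]^d$ under a strong density assumption, up to logarithms, in a model where costs are queried. We know of no earlier characterization of the losses that admit a gain.

**Information and quantization.** Measuring information by a Jensen gap of the Bayes risk goes back to DeGroot (1962). Schervish (1989) represented binary proper losses by their curvature measure. Thresholding a set function on dyadic cubes is the method of Birman and Solomyak (1967), which Kesseböhmer et al. (2023) applied to quantization. Theorem 5.2 is an analogue of Zador's quantization theorem, in which singular measures are also the ones with a faster rate (Graf and Luschgy, 2000, Theorem 6.2).

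## 3 Notations and assumptions

### 3.1 General notations

Let $(\mathcal X,\rho)$ be a separable metric space and $P$ a distribution on $\mathcal X\times\{1,\dots,M\}$. Put $m=M-1\ge1$. We describe a probability vector by its first $m$ coordinates, so that
$$\eta(x)=\big(P(Y=y\mid X=x)\big)_{y\le m}\in\Omega=\Big\{q\in[0,1]^m:\sum_y q_y\le1\Big\}.$$
Distances in $\mathbb R^m$ use the sup-norm $\|\cdot\|$, and a *cube of radius $r$* is a closed ball of this norm.

A *loss* is a function $\ell(a,y)\in[0,1]$ of an action $a$ and a label $y$. We identify each action with its loss vector and take the set of actions to be closed in $[0,1]^M$, which changes no minimax risk. With $q_M=1-\sum_{y\le m}q_y$, define on $\mathbb R^m$
$$\ell(a,q)=\sum_{y=1}^Mq_y\,\ell(a,y),\qquad H(q)=\min_a\ell(a,q),\qquad \operatorname{reg}(a,q)=\ell(a,q)-H(q).$$
The conditional Bayes risk $H$ is concave. Both $H$ and the affine functions $\ell(a,\cdot)$ are $m$-Lipschitz. A decision rule $f$ has excess risk $\mathcal E(f)=\mathbb E\operatorname{reg}(f(X),\eta(X))$.

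### 3.2 Assumptions

**Assumption 1** (smoothness). For all $x,z\in\operatorname{supp}(P_X)$,
$$\|\eta(x)-\eta(z)\|\le L\,P_X\big(\{x':\rho(x,x')<\rho(x,z)\}\big)^{1/\gamma}.\tag{H1}$$

Tsybakov's condition limits the mass of $\eta(X)$ near the decision boundary of the 0-1 loss. To compare losses, we need a version that refers to no particular boundary. Fix a convex body $K\subset\Omega$ and a probability $\pi$ on $K$ that has a density. Write $B(q,r)=\{q'\in K:\|q'-q\|\le r\}$.

**Assumption 2** (margin). For a constant $C_0\ge1$ and all Borel sets $A$,
$$P_X(\eta(X)\in A)\le C_0\,\pi(A).\tag{H2}$$

**Assumption 3** (dimension of $\pi$). For all $q\in K$ and $0<r\le R$,
$$\pi(B(q,R))\le D\,(R/r)^\gamma\,\pi(B(q,r)).\tag{H3}$$

Assumption 3 concerns $\pi$ alone, and it forces $\gamma\ge m$. When $\gamma\ge m$, the uniform law on $K$ satisfies it with $D=1$, by convexity. For the uniform law nothing is lost: (H1) implies that the law of $\eta(X)$ gives mass at least $(r/L)^\gamma$ to small balls around $\eta(x)$, so it cannot have a bounded density when $\gamma<m$.

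### 3.3 Active learning procedure

An active learner draws an i.i.d. pool from $P$ with hidden labels. It requests at most $n$ of these labels, one after another, and returns a rule $\hat f$. It knows the metric, the loss and $(\gamma,L,\pi,C_0)$. Let
$$R_n^{\rm act}=\sup_{(\mathcal X,\rho)}\ \inf_{\text{learners}}\ \sup_{P\text{ satisfying (H1), (H2)}}\mathbb E\,\mathcal E(\hat f).$$
Define $R_n^{\rm pas}$ in the same way, for learners that receive the labels of the first $n$ points.

### 3.4 Specific notations

Put $s=\gamma+2$. Let $\mathcal D_j$ be the set of closed dyadic subcubes of $[0,1]^m$ of side $|Q|=2^{-j}$ that meet $K$. Let $\mathcal D=\bigcup_{j\ge0}\mathcal D_j$ and $Q_0=[0,1]^m$. Write $3Q$ for the concentric cube of triple side, and $Q^*=3Q\cap K$. The *value* and the *price* of $Q$ are
$$V(Q)=\min_a\int_{Q^*}\operatorname{reg}(a,q)\,\pi(dq),\qquad w(Q)=|Q|^{-s}\pi(Q^*).\tag{1}$$
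Call $Q$ *$\tau$-heavy* if $V(Q)>\tau w(Q)$. For real $\tau,n>0$, set
$$N(\tau)=\sum_{Q\ \tau\text{-heavy}}w(Q),\qquad \tau_n=\inf\{\tau>0:N(\tau)\le n\}.\tag{2}$$
For passive learning we use
$$S_j=\sum_{Q\in\mathcal D_j}V(Q),\qquad j_n=\lfloor s^{-1}\log_2n\rfloor.$$
Finally, for a large integer $p$ fixed in the proofs, let
$$\kappa_Q(q)=\big(1+\operatorname{dist}(q,Q)/|Q|\big)^{-p}.$$

Unless stated otherwise, the positive constants $c,C$ depend only on $M,\gamma,L,D,C_0,K$. They do not depend on the loss, the metric space or $n$.

## 4 The VKAL algorithm

`VKAL` (Value-driven $k$-NN Active Learning) places $\eta(x)$ in smaller and smaller cubes, and stops when more precision is not worth its price. Its inputs are a finite set $\mathcal T\subset\mathcal D$ containing $Q_0$ and an action $a_Q$ for each cube. Let $J$ be one more than the deepest level in $\mathcal T$.

**Algorithm 1: `VKAL`**

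1. For $j=1,\dots,J$, take from the pool a set $\mathcal C_j$ of $\lceil2^{j\gamma}\rceil$ *prototypes* and a set $\mathcal V_j$ of $4^j\lceil2^{j\gamma}\rceil$ *voters*, all disjoint. For $j\ge2$, the *parent* of $z\in\mathcal C_j$ is its nearest neighbor in $\mathcal C_{j-1}$. Ties are always broken by index.
2. For $j=1,\dots,J$ and $z\in\mathcal C_j$, compute $Q(z)=$ `Locate`$(z,j)$ if $j=1$, or if the parent of $z$ has been located in a cube of $\mathcal T$.
3. To predict at $x$, let $z_J$ be its nearest neighbor in $\mathcal C_J$, with ancestors $z_{J-1},\dots,z_1$. Find the smallest $j$ with $Q(z_j)\notin\mathcal T$, and output $\hat f(x)=a_{Q(z_j)}$.

### 4.1 Locate subroutine

`Locate`$(z,j)$ requests the labels of the $4^j$ nearest neighbors of $z$ in $\mathcal V_j$ and forms their frequency vector $\hat\eta(z)$. It returns a cube of $\mathcal D_j$ closest to $\hat\eta(z)$.

### 4.2 Refine subroutine

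`Refine`$(\tau)$ computes the inputs of `VKAL` without using any data. It takes $a_Q$ to be a minimizer in (1), and sets
$$W(Q)=\int\operatorname{reg}(a_Q,q)\,\kappa_Q(q)\,\pi(dq),\qquad \mathcal T_\tau=\{Q_0\}\cup\{Q:W(Q)>\tau w(Q)\}.\tag{3}$$
The polynomial tail of $\kappa_Q$ charges each cube for the chance that it was returned by mistake. This replaces a union bound, and is the reason no logarithm appears. Section A.2.2 chooses $\tau$ and enforces the budget.

## 5 Theoretical properties of VKAL

### 5.1 Main idea

Informally, estimating $\eta$ to accuracy $r$ takes $r^{-2}$ labels in each ball of probability $r^\gamma$. Doing so on $\{x:\eta(x)\in Q^*\}$ with $r=|Q|$ costs about $w(Q)$ labels. Not doing so costs about $V(Q)$ in risk. If one label is worth $\tau$ units of risk, the learner should pay for exactly the $\tau$-heavy cubes.

For the upper bound, the analysis follows a single chain of prototypes, so it needs no covering of $\mathcal X$. For the lower bound, we build $\eta$ from space-filling loops inside the heavy cubes. Changing the order of the loops changes the optimal actions but leaves the law of $\eta(X)$ unchanged.

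### 5.2 Preliminary result

**Proposition 5.1.** *Assume only (H1) and $\eta(X)\in K$ almost surely. For any inputs and any $p\ge1$, `VKAL` satisfies*
$$\mathbb E[\text{number of labels}]\le C\sum_{Q\in\mathcal T}|Q|^{-s}\,\mathbb E\,\kappa_Q(\eta(X)),\tag{4}$$
$$\mathbb E\,\mathcal E(\hat f)\le C\sum_{Q'\in\mathcal T}\ \sum_{\substack{Q\notin\mathcal T\\|Q|=|Q'|/2}}\mathbb E\big[\operatorname{reg}(a_Q,\eta(X))\,\kappa_Q(\eta(X))^2\,\kappa_{Q'}(\eta(X))^2\big],\tag{5}$$
*where $C$ depends only on $M,\gamma,L,p$.*

*Proof.* Fix $x$ in the support with $\eta(x)\in K$. For $X'\sim P_X$, let $U$ be the probability of the open ball with center $x$ and radius $\rho(x,X')$. It is a nondecreasing function of this radius, and $\mathbb P(U\le u)\ge u$ for $u\in[0,1]$. The $k$-th smallest of $l$ independent copies of $U$ is therefore stochastically dominated by the corresponding uniform order statistic, whose $i$-th moment is at most $i!\,(k/l)^i$. By (H1), the $k$ nearest neighbors $X^{(1)},\dots,X^{(k)}$ of $x$ among $l$ sample points satisfy
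$$\Big(\mathbb E\max_{i\le k}\|\eta(X^{(i)})-\eta(x)\|^{4p}\Big)^{1/(4p)}\le C(k/l)^{1/\gamma}.\tag{6}$$

Use the hidden labels to define $\hat\eta(z)$ and $Q(z)$ for every prototype, whether or not it is located. Apply (6) conditionally to each link of the chain $x,z_J,\dots,z_j$. The link into level $i$ contributes at most $C2^{-i}$. By (6) and Hoeffding's inequality, the voters of $z_j$ contribute at most $C2^{-j}$. Minkowski's inequality gives
$$\big(\mathbb E\|\hat\eta(z_j)-\eta(x)\|^{4p}\big)^{1/(4p)}\le C2^{-j}.$$
Since $\eta(x)$ lies in a cube of $\mathcal D_j$, we have $\operatorname{dist}(\eta(x),Q(z_j))\le2\|\hat\eta(z_j)-\eta(x)\|$. Markov's inequality yields
$$\mathbb P(Q(z_j)=Q)\le C\,\kappa_Q(\eta(x))^4\qquad(Q\in\mathcal D_j).\tag{7}$$
This also holds for $j=0$, with the convention $Q(z_0)=Q_0$.

The same argument gives (7) when $x$ is a prototype of level $j+1$, on which we condition, and $z_j$ is its parent. There are $\lceil2^{(j+1)\gamma}\rceil$ such prototypes, each with law $P_X$. Each requests $4^{j+1}$ labels, and only if $Q(z_j)\in\mathcal T$. This proves (4).

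The prediction at $x$ stops at $Q\in\mathcal D_j$ only if $Q(z_j)=Q\notin\mathcal T$ and $Q(z_{j-1})=Q'$ for some $Q'\in\mathcal T$. By (7), this event has probability at most $C\min(\kappa_Q^4,\kappa_{Q'}^4)\le C\kappa_Q^2\kappa_{Q'}^2$, evaluated at $\eta(x)$. This proves (5). □

### 5.3 Main results

Below, $L_0$ is a constant depending only on $M,\gamma,D,K$. Some lower bound on $L$ is needed, because (H2) forces $\eta$ to vary.

**Theorem 5.1** (Minimax risk for every loss). *Assume (H3). The following hold for every loss and every $n\ge1$.*

*(a) $R_n^{\rm act}\le C\,n\tau_n$ and $R_n^{\rm pas}\le C\,S_{j_n}$. The first bound is achieved by `VKAL` with restarts, using a pool of $O(n^{s/2})$ points.*

*(b) If $K\subset\operatorname{int}\Omega$ and $L\ge L_0$, then*
$$c\,n\tau_n\le R_n^{\rm act}\le C\,n\tau_n,\qquad c\,S_{j_n}\le R_n^{\rm pas}\le C\,S_{j_n}.$$
*The lower bounds already hold when $P_X$ is uniform on $[0,1]$ and the law of $\eta(X)$ is exactly $\pi$.*

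Since $H$ is concave on $\mathbb R^m$, its distributional Laplacian is a nonpositive, locally finite measure. The *curvature measure* of the loss is
$$\nu=-\Delta H\quad\text{restricted to }\operatorname{int}K.$$
Let $\nu'$ be the density of its absolutely continuous part. We have $\nu=0$ exactly when one action is optimal on all of $K$. In that case we call the problem *trivial*.

**Theorem 5.2** (When active learning helps). *Let $\pi$ be uniform on $K$, and let $\gamma\ge M-1$ and $L\ge L_0$.*

*(a) Suppose $K\subset\operatorname{int}\Omega$. Every limit point of $n^{2/s}R_n^{\rm pas}$ lies between $c\,\nu(K)$ and $C\,\nu(K)$. Every limit point of $n^{2/s}R_n^{\rm act}$ lies between $cZ$ and $CZ$, where*
$$Z=\Big(\int_K\nu'(q)^{s/(s+2)}\,dq\Big)^{(s+2)/s}.$$

*(b) Let $K\subset\Omega$ be any convex body, possibly $\Omega$ itself. Suppose $C_0\ge2$ and $\nu\ne0$. Then $R_n^{\rm pas}$ is of exact order $n^{-2/(\gamma+2)}$, and*
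$$R_n^{\rm act}/R_n^{\rm pas}\to0\quad\Longleftrightarrow\quad\nu\text{ is singular with respect to Lebesgue measure.}$$
*If $\nu$ is not singular, the ratio has a positive lower limit. In either case, $\liminf_n n^{2/(\gamma+1)}R_n^{\rm act}>0$.*

Proposition 5.1 also covers the original setting of Ndjia Njike and Siebert (2022), with no relation between $M$ and $\gamma$. Let $\zeta(q)$ be the gap between the two largest of $q_1,\dots,q_M$.

**Proposition 5.2.** *Take the 0-1 loss. Assume (H1), and $P_X(\zeta(\eta(X))\le t)\le C_\beta t^\beta$ for all $t>0$, with $0\le\beta<s$. For each $\epsilon\in(0,1)$, `VKAL` with suitable inputs has expected excess risk $O(\epsilon)$ and requests $O(\epsilon^{-(s-\beta)/(\beta+1)})$ labels in expectation. The constants depend only on $M,\gamma,L,\beta,C_\beta$.*

This is their exponent $(2\alpha+d-\alpha\beta)/(\alpha(\beta+1))$, without the doubling assumption or the logarithms. Their guarantee holds with high probability, whereas this one is in expectation.

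## 6 Examples

In this section $L\ge L_0$, $C_0\ge2$ and $\gamma\ge m$. Implied constants may depend on the loss, and $\pi$ is uniform except in Section 6.4. Lemma A.7 then gives $V(Q)\le C|Q|^2\nu(3Q)$, and also $V(Q)\ge c|Q|^2\nu(Q)$ when $3Q\subset K$.

We use one calculation repeatedly. Let $\theta\in[0,1]$. Suppose $V(Q)=O(|Q|^{2+m-\theta})$, and $V(Q)>0$ for only $O(2^{j(m-\theta)})$ cubes of level $j$. Since $w(Q)\asymp|Q|^{m-s}$, heavy cubes satisfy $|Q|^{s+2-\theta}\gtrsim\tau$. Summing their prices gives
$$N(\tau)=O\big(\tau^{-(s-\theta)/(s+2-\theta)}\big),\qquad n\tau_n=O\big(n^{-2/(s-\theta)}\big).\tag{8}$$

### 6.1 Cost matrices and smooth losses

With finitely many actions, $\nu$ is carried by finitely many hyperplanes, and $V(Q)=O(|Q|^{m+1})$ by the Lipschitz property. So (8) applies with $\theta=1$. With Theorem 5.2(b), this gives $R_n^{\rm act}\asymp n^{-2/(\gamma+1)}$ for every nontrivial cost matrix. Abstention and top-$k$ prediction are special cases.

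For the Brier score, $\nu$ is a multiple of Lebesgue measure, so $R_n^{\rm act}\asymp R_n^{\rm pas}\asymp n^{-2/(\gamma+2)}$.

### 6.2 Uncertain costs and intermediate rates

Let $M=2$ and $K=[1/4,3/4]$. Given a probability $\lambda$ on $(0,1)$, score a report $a\in[0,1]$ by
$$\ell(a,1)=\int(1-t)\mathbf 1_{a\le t}\,\lambda(dt),\qquad\ell(a,2)=\int t\,\mathbf 1_{a>t}\,\lambda(dt).$$
This is cost-sensitive classification with a threshold $t$ drawn from $\lambda$ after training. Here $H(q)=\int\min\{q(1-t),(1-q)t\}\,\lambda(dt)$, so $\nu=\lambda$ on $\operatorname{int}K$.

If $\lambda$ is uniform on a subinterval of $K$ of length $\epsilon$, then $Z=\epsilon^{2/s}$. Any such uncertainty about the costs reduces the gain to a constant factor, of order $1/\epsilon$ in labels.

Now let $\lambda$ be the natural measure on a self-similar Cantor set in $[1/3,2/3]$ of dimension $1-\theta$, with $0<\theta<1$. Then (8) applies. Moreover, at least a constant times $2^{j(1-\theta)}$ intervals of level $j$ have mass of order $2^{-j(1-\theta)}$, so (8) is sharp. Hence
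$$R_n^{\rm act}\asymp n^{-2/(\gamma+2-\theta)}.$$
Every exponent between those of regression and classification therefore occurs.

### 6.3 A strictly proper loss with the full gain

In the previous construction take $\lambda=\sum_{k\ge1}2^{-k}\delta_{t_k}$, where $(t_k)$ enumerates the rationals of $(0,1)$. There is an atom strictly between any two distinct reports, so $a=q$ is the only optimal report.

If $Q$ is $\tau$-heavy, then $|Q|^{s+1}\sum_{t_k\in3Q}2^{-k}\gtrsim\tau$. Hence $2^{-k/2}|Q|^{s+1}\gtrsim\tau$ for some $k$ with $t_k\in3Q$. Summing prices separately for each $k$,
$$N(\tau)\lesssim\sum_k(2^{k/2}\tau)^{-(s-1)/(s+1)}\lesssim\tau^{-(s-1)/(s+1)}.$$
With Theorem 5.2(b), this gives $R_n^{\rm act}\asymp n^{-2/(\gamma+1)}$, the rate of the 0-1 loss.

### 6.4 Other margin exponents

Take the binary 0-1 loss, and let $\pi(dq)\propto|q-1/2|^{\beta-1}dq$ on $[1/4,3/4]$, with $0<\beta\le\gamma$. Then $\pi(B(q,r))\asymp r(|q-1/2|+r)^{\beta-1}$ for $r\le1$, so (H3) holds.

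Only intervals with $1/2\in3Q$ have positive value. They satisfy $w(Q)\asymp|Q|^{\beta-s}$ and $V(Q)\lesssim|Q|^{\beta+1}$, and the last bound is sharp when $1/2\in Q$. Theorem 5.1 gives
$$R_n^{\rm act}\asymp n^{-(\beta+1)/(s-\beta)},\qquad R_n^{\rm pas}\asymp n^{-(\beta+1)/s}.$$
These are the two classical rates of Section 1.

## 7 Conclusions and perspectives

Under (H1)–(H3), with class probabilities bounded away from zero, the minimax risk of any bounded loss can be read off a calculation on the simplex. For a uniform reference measure, active learning gives an unbounded gain exactly when the curvature of the Bayes risk is nonzero and singular.

Three cases remain open. Near the boundary of the simplex the labels have small variance, so our prices may be too high, and we prove the formula there only as an upper bound. When $M-1>\gamma$, the law of $\eta(X)$ cannot have a bounded density, and Proposition 5.1 has no matching lower bound for general losses. Finally, we have not addressed adaptation to an unknown $\gamma$ or $\pi$.

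# Supplementary Materials

## A Missing proofs

### A.1 Notations

Fix $r_0>0$ such that $K$ contains a cube of radius $r_0$. For $q\in K$ and $r\le1$, the set $B(q,r)$ contains $q+r(K-q)$, and hence a cube of radius $r_0r$. For $q\in Q\cap K$,
$$B(q,|Q|)\subset Q^*\subset B(q,2|Q|).$$
A point belongs to at most $4^m$ of the sets $3Q$ of a given level. We write $Q^{(k)}$ for the $k$-th dyadic ancestor of $Q$. Note that $Q^*\subset(Q^{(k)})^*$.

By (H3), for all $Q,Q'\in\mathcal D$,
$$\frac{|Q|^\gamma}{D}\le\pi(Q^*)\le C\Big(\frac{|Q|+|Q'|+\operatorname{dist}(Q,Q')}{|Q'|}\Big)^\gamma\pi(Q'^*).\tag{9}$$
Since $s=\gamma+2$, it follows that
$$w(Q)\le C\,(|Q'|/|Q|)^2\,w(Q')\quad\text{if }|Q'|\le|Q|\text{ and }Q^*\cap Q'^*\ne\emptyset.\tag{10}$$
An action that is optimal at $q$ has regret at most $2m\|q-q'\|$ at $q'$. Therefore
$$V(Q)\le C|Q|\,\pi(Q^*).\tag{11}$$
In particular, only finitely many cubes are $\tau$-heavy.

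If $V(Q_0)=0$, a constant rule has zero excess risk and both theorems are immediate. We assume $V(Q_0)>0$. Except in Section A.4, $a_Q$ is a minimizer in (1).

### A.2 Detailed proof of Theorem 5.1

Section A.2.1 compares values across scales, and Section A.2.2 proves the upper bounds. Section A.2.3 builds the hard distributions, and Section A.2.4 deduces the lower bounds.

#### A.2.1 Technical lemmas

**Lemma A.1.** *For $A$ affine, $q\in K$, $r\le1$ and $R\ge r$,*
$$\sup_{B(q,R)}|A|\le\frac{C\,R/r}{\pi(B(q,r))}\int_{B(q,r)}|A|\,d\pi.$$

*Proof.* Take a cube in $B(q,r)$ with center $b$ and radius $r_0r$. Changing sign if needed, assume $A(b)\ge0$, and put $h=A(b)+r_0r\|\nabla A\|_1$. Choose $e\in\{\pm1\}^m$ with $e_i\partial_iA\ge0$ for all $i$. Then $A\ge h/2$ on the corner cube
$$U_e=\{b+v:\ r_0r/2\le e_iv_i\le r_0r\text{ for all }i\}.\tag{12}$$
By (H3), $\pi(U_e)\ge c\,\pi(B(q,r))$. On $B(q,R)$ we have $|A|\le A(b)+2R\|\nabla A\|_1\le2Rh/(r_0r)$. Combining these three bounds proves the lemma. □

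**Lemma A.2.** *For every $Q\in\mathcal D$:*

*(i) for every ancestor $Q^{(k)}$, $\int_{(Q^{(k)})^*}\operatorname{reg}(a_Q,\cdot)\,d\pi\le C2^{k(\gamma+1)}V(Q^{(k)})$;*

*(ii) for every $k\ge1$, some $Q'\in\mathcal D$ of side $2^{-k}|Q|$ meets $Q^*$ and satisfies $V(Q)\le C(k)V(Q')$.*

*Proof.* (i) Write $R=Q^{(k)}$. The function $A=\operatorname{reg}(a_Q,\cdot)-\operatorname{reg}(a_R,\cdot)$ is affine, and $\int_{Q^*}|A|\,d\pi\le V(Q)+V(R)\le2V(R)$. Apply Lemma A.1 at a point of $Q\cap K$, with radii $|Q|$ and $2|R|$. With (H3), this gives $\int_{R^*}|A|\,d\pi\le C2^{k(\gamma+1)}V(R)$. Adding $\int_{R^*}\operatorname{reg}(a_R,\cdot)\,d\pi=V(R)$ proves (i).

(ii) Let $\mathcal F$ be the family of cubes of that side that meet $Q^*$, and let $v$ be their largest value. The family has at most $C(k)$ members. Call two members adjacent if they share a point of $Q^*$. The members are closed and cover the connected set $Q^*$, so this graph is connected.

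If $Q',Q''$ share $q\in Q^*$, then $B(q,|Q'|)\subset Q'^*\cap Q''^*$. The integral of $|\ell(a_{Q'},\cdot)-\ell(a_{Q''},\cdot)|$ over this ball is thus at most $2v$. By Lemma A.1 and (H3), this function is at most $C(k)v/\pi(Q^*)$ on $Q^*$. Summing along paths extends the bound to all pairs in $\mathcal F$, with a larger $C(k)$. For any fixed $Q''\in\mathcal F$, we obtain
$$V(Q)\le\sum_{Q'\in\mathcal F}\int_{Q'\cap Q^*}\operatorname{reg}(a_{Q''},\cdot)\,d\pi\le\sum_{Q'\in\mathcal F}\big(V(Q')+C(k)v\big)\le C'(k)\,v.\qquad□$$

**Lemma A.3.** *There are constants $C_1,\Lambda\ge1$ such that $S_{j-1}\le C_1S_j$ for all $j\ge1$, and $N(\tau/\Lambda)\ge2N(\tau)$ for all $\tau>0$.*

*Proof.* Fix $k$ and assign to each $Q$ a cube $Q'$ given by Lemma A.2(ii). Each $Q'$ is assigned at most $5^m$ times. Taking $k=1$ proves the first claim.

For general $k$, (9) and (10) give $c\,4^kw(Q)\le w(Q')\le C2^{ks}w(Q)$, with $c,C$ independent of $k$. So if $Q$ is $\tau$-heavy, then $Q'$ is $(\tau/\Lambda_k)$-heavy, for a constant $\Lambda_k$. Hence $N(\tau/\Lambda_k)\ge c\,5^{-m}4^kN(\tau)$. Take $k$ large. □

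Since $V(Q_0)>0$, the lemma shows that $N(\tau)\to\infty$ as $\tau\to0$. Hence $\tau_u>0$ for all $u>0$. The function $N$ is nonincreasing and right-continuous, so
$$N(\tau_u)\le u<N(\tau_u/2),\qquad\tau_{u/2}\le\Lambda\tau_u.\tag{13}$$

#### A.2.2 Upper bounds

The constants $C_1$ and $\Lambda$ do not depend on $p$. Fix an integer $p$ with
$$2^{p-\gamma-2}\ge\max\big(2^mC_1,\ \Lambda^{\lceil s\rceil+1}\big).$$

Let $Q\in\mathcal D_j$. A point of $K$ outside $(Q^{(k-1)})^*$ is at distance at least $2^{k-1}|Q|$ from $Q$, and $(Q^{(j)})^*=K$. Therefore $\kappa_Q\le C\sum_{k\le j}2^{-kp}\mathbf 1_{(Q^{(k)})^*}$ on $K$. With (9) and Lemma A.2(i), this gives
$$\int\kappa_Q\,d\pi\le C\pi(Q^*),\qquad W(Q)\le C\sum_{k=0}^j2^{-k(p-\gamma-1)}V(Q^{(k)}).\tag{14}$$

**Passive learning.** Let $j=j_n$. At each $x$, run `Locate`$(x,j)$ with the $n$ labeled points as voters, and output the action of the returned cube. Since $4^j/n\le2^{-j\gamma}$, the proof of (7) applies. By (H2), (14) and Lemma A.3, the expected excess risk is at most
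$$C\sum_{Q\in\mathcal D_j}W(Q)\le C\sum_{k\le j}2^{-k(p-\gamma-1)}2^{km}S_{j-k}\le CS_j.$$

**The price of $\mathcal T_\tau$.** By (10) and (14), there is a constant $C_2$ with
$$\frac{W(Q)}{w(Q)}\le C_2\max_k\,2^{-k(p-\gamma-2)}\frac{V(Q^{(k)})}{w(Q^{(k)})}.$$
So each $Q\in\mathcal T_\tau\setminus\{Q_0\}$ has an ancestor $Q^{(k)}$, with $k\ge0$, that is $(2^{k(p-\gamma-2)}\tau/C_2)$-heavy. The descendants of a cube $R$ in generation $k$ have total price at most $4^m2^{ks}w(R)$. By Lemma A.3 and the choice of $p$,
$$\sum_{Q\in\mathcal T_\tau}w(Q)\le1+4^m\sum_{k\ge0}2^{ks}N\big(2^{k(p-\gamma-2)}\tau/C_2\big)\le1+CN(\tau/C_2).\tag{15}$$
Since $w(Q)\ge|Q|^{-2}/D$, the set $\mathcal T_\tau$ is finite.

**One run of `VKAL`.** By (4), (H2) and (14), the expected number of labels is at most $C\sum_{Q\in\mathcal T_\tau}w(Q)$.

For a pair $(Q',Q)$ in (5), put $t=1+\operatorname{dist}(Q,Q')/|Q'|$. The triangle inequality gives $\kappa_Q\kappa_{Q'}\le t^{-p}$. Since $Q\notin\mathcal T_\tau$, (9) gives $W(Q)\le\tau w(Q)\le C\tau t^\gamma w(Q')$. This pair therefore contributes at most $C\tau t^{\gamma-p}w(Q')$ to (5). As $p>\gamma+m$, summing over $Q$ yields
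$$\mathbb E\,\mathcal E(\hat f)\le C\tau\sum_{Q'\in\mathcal T_\tau}w(Q').$$

For $u\ge1$, take $\tau=C_2\tau_u$. By (13) and (15), there is a constant $C_3$ with
$$\mathbb E[\text{number of labels}]\le C_3u,\qquad\mathbb E\,\mathcal E(\hat f)\le C_3u\tau_u.\tag{16}$$
Also $4^J\le Cu$, so the run uses $O(u^{s/2})$ pool points.

**Enforcing the budget.** Let $u_i=2^{-i}n/(2\Lambda C_3)$ for $i\ge1$, and let $I\ge0$ be the number of indices with $u_i\ge1$. For $i=1,\dots,I$, make a run with parameter $u_i$ on fresh data, and abort it if it is about to exceed $2^{-i}n$ labels. Return the result of the first completed run. If there is none, return the constant rule $a_{Q_0}$.

This uses at most $n$ labels. By Markov's inequality, each run is aborted with probability at most $1/(2\Lambda)$, independently of the others. The expected excess risk is thus at most
$$\sum_{i=1}^I(2\Lambda)^{1-i}C_3u_i\tau_{u_i}+(2\Lambda)^{-I}C_0V(Q_0).$$
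By (13), $\tau_{u_i}\le C\Lambda^i\tau_n$. Since $u_{I+1}<1=w(Q_0)$, we also have $V(Q_0)\le\tau_{u_{I+1}}$. The displayed quantity is therefore at most $Cn\tau_n$. This proves Theorem 5.1(a).

#### A.2.3 Hard distributions

In Lemmas A.4 and A.5, constants depend only on $M,\gamma,D,r_0$. The *occupation measure* of a curve is the image of Lebesgue measure under it.

We use the Hilbert curve (see, for example, He and Owen, 2016). It is a continuous, measure-preserving map $h:[0,1]\to[0,1]^m$ that sends each interval $[i2^{-km},(i+1)2^{-km}]$ onto a dyadic cube of side $2^{-k}$.

**Lemma A.4.** *Let $G$ be a convex body of diameter at most $3r$ that contains a cube of radius $r_0r$. Let $\sigma$ be a probability on $G$ with a density. Suppose every cube of radius $tr$ inside $G$ has mass at least $ct^\gamma$. Then there is a 1-periodic surjection $g:\mathbb R\to G$, with occupation measure $\sigma$ over one period, such that*
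$$\|g(u)-g(u')\|\le Cr|u-u'|^{1/\gamma}.$$

*Proof.* Radial rescaling about the center of the inner cube gives a bijection $\psi:[0,1]^m\to G$ with $cr\|v-v'\|\le\|\psi(v)-\psi(v')\|\le Cr\|v-v'\|$. The image of a dyadic cube of side $2^{-k}$ contains all points of $G$ within $cr2^{-k}$ of the image of its center. By convexity it contains a cube of radius $c'r2^{-k}$, so its mass is at least $c2^{-k\gamma}$.

Let $\varphi$ be the density of the pullback of $\sigma$ by $\psi$, and let $F(u)=\int_0^u\varphi(h(t))\,dt$. Each interval $[i2^{-km},(i+1)2^{-km}]$ agrees, up to a null set, with the preimage of its image under $h$. Hence $F$ increases by at least $c2^{-k\gamma}$ over it. In particular, $F$ is a homeomorphism of $[0,1]$.

Given $u\ne u'$, choose $k\ge1$ with $2\cdot2^{-km}\le|u-u'|<2\cdot2^{-(k-1)m}$. The segment between $u$ and $u'$ contains an interval of generation $k$, and is covered by three consecutive intervals of generation $k-1$. Thus
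$$|F(u)-F(u')|\ge c2^{-k\gamma},\qquad\|h(u)-h(u')\|\le6\cdot2^{-k}.$$
So $\psi\circ h\circ F^{-1}$ has the required modulus of continuity. It is onto $G$ and has occupation measure $\sigma$. Run it forward and then backward at double speed, and extend periodically. □

Put $\Gamma=2^m+1$ and $\sigma_Q=\pi|_{Q^*}/\pi(Q^*)$.

**Lemma A.5.** *There is a constant $\varepsilon\in(0,1/2]$ with the following property. For every $Q\in\mathcal D$ there are loops $g_0,\dots,g_{\Gamma-1}:[0,1]\to Q^*$, all starting and ending at one point $o_Q$, such that:*

*(i) $\|g_i(t)-g_i(t')\|\le C|Q|\,|t-t'|^{1/\gamma}$;*

*(ii) each occupation measure is at most $\sigma_Q/\varepsilon$;*

*(iii) $\int_0^1\min_a\sum_i\operatorname{reg}(a,g_i(t))\,dt\ge cV(Q)/\pi(Q^*)$.*

*Proof.* Let $r=|Q|$. By (H3), Lemma A.4 applies to $(Q^*,\sigma_Q)$ and gives a curve $g$. Set $o_Q=g(0)$ and $g_0(t)=g(3t)$.

Take a cube in $Q^*$ with center $b$ and radius $r_0r$, and consider its $2^m$ corner cubes $U_e$ from (12). For each $e$, choose $u\in[0,1)$ such that $g(u)$ is the center of $U_e$. For a small constant $\varepsilon$, we have $g([u,u+\varepsilon])\subset U_e$. Let $\phi_e$ be piecewise linear, with values $0,\ 1+u,\ 1+u+\varepsilon,\ 3$ at the points $0,\frac13,\frac23,1$.

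The remaining loops are the maps $g\circ\phi_e$. The slopes of $\phi_e$ lie in $[3\varepsilon,6]$, which gives (i) and (ii). During $[\frac13,\frac23]$, the loop $g\circ\phi_e$ stays in $U_e$, while $g_0$ runs through a full period.

Let $a^*$ be optimal at $b$, and let $a$ be any action. The affine function $A=\ell(a,\cdot)-\ell(a^*,\cdot)$ satisfies $A(b)\ge0$. Choose $e$ according to the signs of $\nabla A$. For $q_e\in U_e$ and $q\in Q^*$,
$$\operatorname{reg}(a,q_e)\ge A(q_e)\ge\tfrac12r_0r\|\nabla A\|_1,\qquad\operatorname{reg}(a,q)\ge\operatorname{reg}(a^*,q)-3r\|\nabla A\|_1.$$
For $t\in[\frac13,\frac23]$, it follows that $\sum_i\operatorname{reg}(a,g_i(t))\ge(r_0/6)\operatorname{reg}(a^*,g_0(t))$. Minimize over $a$ and integrate. Since $\int\operatorname{reg}(a^*,\cdot)\,d\sigma_Q\ge V(Q)/\pi(Q^*)$, this proves (iii). □

**Construction.** Let $\mathcal F\subset\mathcal D$ be a finite family whose sets $Q^*$ are pairwise disjoint. For $Q\in\mathcal F$, put
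$$n_Q=\lceil\pi(Q^*)|Q|^{-\gamma}\rceil,\qquad l_Q=\frac{\varepsilon\,\pi(Q^*)}{2n_Q}.$$
By (9),
$$|Q|^2w(Q)\le n_Q\le(D+1)|Q|^2w(Q),\qquad c|Q|^\gamma\le l_Q\le|Q|^\gamma.\tag{17}$$
A *$Q$-block of phase* $\omega\in\mathbb Z/\Gamma\mathbb Z$ is the curve of duration $l_Q$ that runs $g_\omega,g_{\omega+1},\dots,g_{\omega+\Gamma-1}$ in turn, each for time $l_Q/\Gamma$. By (17) and Lemma A.5(i), it is $1/\gamma$-Hölder with constant $C$.

The total occupation measure $\mu_Q$ of $n_Q$ such blocks does not depend on their phases. By Lemma A.5(ii), $\mu_Q\le\frac12\pi|_{Q^*}$. Hence $\bar\pi=\pi-\sum_Q\mu_Q$ lies between $\pi/2$ and $\pi$. After normalizing and rescaling time, Lemma A.4 gives a $1/\gamma$-Hölder curve $\bar g$ onto $K$ with occupation measure $\bar\pi$.

For each $Q\in\mathcal F$, fix a time at which $\bar g$ visits $o_Q$, and insert $n_Q$ blocks there. For every choice of phases, this yields a curve $\eta:[0,1]\to K$ whose occupation measure is exactly $\pi$. The positions of the blocks do not depend on the phases.

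An increment $\eta(z)-\eta(x)$ splits into at most two increments within blocks and one increment of $\bar g$, each over a time at most $|z-x|$. Hence $\|\eta(x)-\eta(z)\|\le L_0|x-z|^{1/\gamma}$, with $L_0$ depending only on $M,\gamma,D,r_0$. Take $P_X$ uniform on $[0,1]$. The ball in (H1) has probability at least $|x-z|$, so all these distributions satisfy (H1) and (H2).

The next lemma is a form of Assouad's (1983) argument.

**Lemma A.6.** *Suppose $K\subset\operatorname{int}\Omega$, and draw all phases independently and uniformly. For any learner, let $\bar n_b$ be the expected number of labels that it requests in block $b$. Its expected excess risk is at least*
$$c\sum_{Q\in\mathcal F}\ \sum_{Q\text{-blocks }b}\frac{V(Q)}{n_Q}\big(1-C|Q|^2\bar n_b\big)_+.\tag{18}$$

*Proof.* Fix a $Q$-block $b$ and condition on all the other phases. When $b$ has phase $\omega$, write $\eta_\omega$ for the regression function and $\mathbb P_\omega$ for the law of the learner's observations and internal randomness. Let $n_b$ be the number of labels requested in $b$.

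All $M$ class probabilities are bounded below on $K$. Any two label distributions in $Q^*$ therefore have Kullback–Leibler divergence at most $C|Q|^2$. The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_\omega)\le C|Q|^2\,\mathbb E_0n_b$. By Pinsker's inequality,
$$\int\min_\omega d\mathbb P_\omega\ge1-\sum_\omega\mathrm{TV}(\mathbb P_0,\mathbb P_\omega)\ge1-C\sqrt{|Q|^2\,\mathbb E_0n_b}\ge\tfrac12-C'|Q|^2\,\mathbb E_0n_b.$$

At each point of $b$, the $\Gamma$ phases display all $\Gamma$ loops at the same local time. By Lemma A.5(iii), every rule $f$ satisfies
$$\sum_\omega\int_b\operatorname{reg}(f(x),\eta_\omega(x))\,dx\ge c\,l_Q\frac{V(Q)}{\pi(Q^*)}=c'\,\frac{V(Q)}{n_Q}.$$
Apply this to $\hat f$ and integrate against $\min_\omega d\mathbb P_\omega$. Then use $\mathbb E_0n_b\le\sum_\omega\mathbb E_\omega n_b$ and average over the other phases. The expected excess risk on $b$ is at least $c\,V(Q)n_Q^{-1}(1-C|Q|^2\bar n_b)$, and it is also nonnegative. Sum over the blocks. □

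#### A.2.4 Lower bounds

**Active learning.** Go through the $\tau$-heavy cubes in order of increasing side. Keep $Q$ if $Q^*$ is disjoint from the sets kept so far, and let $\mathcal F$ be the resulting family.

Every heavy $Q$ has some $Q'\in\mathcal F$ with $|Q'|\le|Q|$ and $Q^*\cap Q'^*\ne\emptyset$. For a given $Q'$, there are at most $C$ such cubes $Q$ per level. Summing the geometric series from (10) gives
$$N(\tau)\le C\sum_{Q\in\mathcal F}w(Q).$$
For $Q\in\mathcal F$, (17) gives $V(Q)/n_Q\ge c\tau|Q|^{-2}$ and $n_Q|Q|^{-2}\ge w(Q)$. Since $\sum_b\bar n_b\le n$, (18) yields
$$R_n^{\rm act}\ge c\tau\Big(\sum_{Q\in\mathcal F}w(Q)-Cn\Big)\ge c'\tau\big(N(\tau)-C'n\big).$$
Take $\tau=\tau_n/(2\Lambda^i)$, where $i$ is a constant with $2^i\ge C'+1$. By (13) and Lemma A.3, $N(\tau)\ge2^in$. Hence $R_n^{\rm act}\ge c\,n\tau_n$.

**Passive learning.** Split $\mathcal D_j$ into $4^m$ families according to the cube indices modulo 4. Within each family the sets $3Q$ are disjoint. One family, $\mathcal F_j$, has total value at least $4^{-m}S_j$.

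For a passive learner, $|Q|^2\bar n_b=|Q|^2nl_Q\le n2^{-js}$. Take $j=j_n+k_0$ with $k_0$ a large constant. Each bracket in (18) is then at least $1/2$, so
$$R_n^{\rm pas}\ge cS_j\ge cC_1^{-k_0}S_{j_n}.$$
This completes the proof of Theorem 5.1. □

### A.3 Detailed proof of Theorem 5.2

Now $\pi$ is uniform, so $c|Q|^{m-s}\le w(Q)\le C|Q|^{m-s}$.

**Lemma A.7.** *For every $Q\in\mathcal D$, $V(Q)\le C|Q|^2\nu(3Q)$. If $3Q\subset K$, then $V(Q)\ge c|Q|^2\nu(Q)$.*

*Proof.* For a convex body $G$ with barycenter $\bar q$, let $\mathcal J(G)=\operatorname{vol}(G)H(\bar q)-\int_GH$. Since each $\ell(a,\cdot)$ is affine, $V(Q)=\mathcal J(Q^*)/\operatorname{vol}(K)$.

Suppose first that $H$ is smooth. Integrate $H(\bar q)\le H(q')+\nabla H(q')\cdot(\bar q-q')$ over $q'\in G$ and symmetrize. This gives
$$\mathcal J(G)\le\frac1{2\operatorname{vol}(G)}\iint_{G\times G}\big(\nabla H(q')-\nabla H(q)\big)\cdot(q-q')\,dq\,dq'.$$
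The matrix $-\nabla^2H$ is positive semidefinite, so the integrand is at most
$$C\operatorname{diam}(G)^2\int_0^1(-\Delta H)\big(tq+(1-t)q'\big)\,dt.$$
For each $t$, change variables in whichever of $q,q'$ has coefficient at least $1/2$. We obtain $\mathcal J(G)\le C\operatorname{diam}(G)^2\int_G(-\Delta H)$.

For general $H$, apply this to mollifications of $H$ on a convex body $G\subset\operatorname{int}Q^*$. Let the mollification radius tend to zero, and then let $G$ increase to $\operatorname{int}Q^*$. This proves the upper bound.

For the lower bound, take a smooth $\phi\ge0$ that is supported in $\operatorname{int}(3Q)$, equals 1 on $Q$, and satisfies $|\Delta\phi|\le C|Q|^{-2}$. The Laplacian of $\operatorname{reg}(a_Q,\cdot)$ on $\operatorname{int}K$ is $\nu$. Hence
$$\nu(Q)\le\int\phi\,d\nu=\int\operatorname{reg}(a_Q,q)\,\Delta\phi(q)\,dq\le C|Q|^{-2}V(Q).\qquad□$$

**The passive functional.** Lemma A.7 gives $4^jS_j\le C\nu(K)$. The cubes with $3Q\subset K$ eventually cover any compact subset of $\operatorname{int}K$. Therefore
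$$c\,\nu(K)\le\liminf_j4^jS_j\le\limsup_j4^jS_j\le C\,\nu(K).\tag{19}$$

**The active functional.** Let $\tau=2^{-i(s+2)}$. For $k\in\mathbb Z$, let $A_{i,k}$ be the total volume of the $\tau$-heavy cubes of level $i+k$, with $A_{i,k}=0$ if $i+k<0$. Then
$$c\sum_k2^{ks}A_{i,k}\le2^{-is}N(\tau)\le C\sum_k2^{ks}A_{i,k}.$$
By Lemma A.7, a cube of level $i+k$ is heavy only if $\nu(3Q)/|Q|^m\ge c2^{k(s+2)}$. It is heavy whenever $3Q\subset K$ and $\nu(Q)/|Q|^m\ge C2^{k(s+2)}$. The first fact gives
$$2^{ks}A_{i,k}\le\min\big(2^{ks},\,C\nu(K)4^{-k}\big),$$
and this bound is summable over $k\in\mathbb Z$.

For almost every $q$, the dyadic cubes shrinking to $q$ satisfy $\nu(Q)/|Q|^m\to\nu'(q)$ and $\nu(3Q)/|Q|^m\to3^m\nu'(q)$. This is Lebesgue's differentiation theorem for measures. After adjusting constants, Fatou's lemma in both directions gives
$$\operatorname{vol}\{\nu'>C2^{k(s+2)}\}\le\liminf_iA_{i,k}\le\limsup_iA_{i,k}\le\operatorname{vol}\{\nu'\ge c2^{k(s+2)}\}.$$
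Multiply by $2^{ks}$ and sum over $k$, using the summable bound. Both outer sums are within constant factors of $\int_K(\nu')^{s/(s+2)}=Z^{s/(s+2)}$.

Since $N$ is monotone, every limit point of $\tau^{s/(s+2)}N(\tau)$ as $\tau\to0$ lies between $cZ^{s/(s+2)}$ and $CZ^{s/(s+2)}$. Now $\tau_n\to0$, and $N(\tau_n)\le n<N(\tau_n/2)$ by (13). It follows that
$$cZ\le\liminf_n n^{1+2/s}\tau_n\le\limsup_n n^{1+2/s}\tau_n\le CZ.\tag{20}$$

**Proof of (a).** Combine (19) and (20) with Theorem 5.1(b).

**Proof of (b).** Theorem 5.1(a), (19) and (20) hold for every $K$. They give $R_n^{\rm pas}=O(n^{-2/s})$. If $\nu$ is singular, then $Z=0$, and they give $R_n^{\rm act}=o(n^{-2/s})$.

For the lower bounds, let $q_0$ be the center of the inner cube of $K$, and let $K'=q_0+t(K-q_0)$ with $2^{-1/m}\le t<1$. Then $K'\subset\operatorname{int}\Omega$, and the uniform law on $K'$ is at most $2\pi\le C_0\pi$. Also $K'$ contains a cube of radius $r_0/2$, so one constant $L_0$ serves for all $t$. The hard distributions for $K'$ thus belong to the class for $K$.

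Choose $t$ so that $\nu(\operatorname{int}K')>0$. If $\nu$ is not singular, also require $\int_{K'}\nu'>0$. Part (a) for $K'$ gives $\liminf n^{2/s}R_n^{\rm pas}>0$. When $\nu$ is not singular, it also gives $\liminf n^{2/s}R_n^{\rm act}>0$. This proves the criterion.

Finally, apply (18) on $K'$ to an active learner, using the family $\mathcal F_j$ of Section A.2.4. By (11), $V(Q)/n_Q\le C|Q|^{\gamma+1}$. With (19), for all large $j$,
$$R_n^{\rm act}\ge c\,4^{-j}-C\,2^{-j(s+1)}n,$$
where the constants may now depend on the loss. Choose the smallest $j$ with $2^{j(s-1)}\ge2Cn/c$. For large $n$, this gives $R_n^{\rm act}\ge c'n^{-2/(s-1)}$. □

### A.4 Proof of Proposition 5.2

Take $K=\Omega$ and $r=\epsilon^{1/(\beta+1)}$. Fix $\delta>0$ with $\beta(1+\delta)<s$. Fix an integer $p>m+\beta$ with $\delta(p-1)\ge s+1$. For each cube, choose $q_Q\in Q\cap\Omega$, and let $a_Q$ be a most probable class at $q_Q$. Put
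$$h_j=2^{-j}(2^{-j}/r)^\delta,\qquad\mathcal T=\bigcup_{j:\,2^{-j}\ge r}\{Q\in\mathcal D_j:\zeta(q_Q)\le h_j\}.$$
This set contains $Q_0$, because $h_0\ge1$.

**Labels.** The function $\zeta$ is Lipschitz, and $h_j\ge2^{-j}$ at the levels of $\mathcal T$. If $\zeta(q)\ge Ch_j$, every cube of $\mathcal T\cap\mathcal D_j$ is therefore at distance at least $c\,\zeta(q)$ from $q$. Hence
$$\sum_{Q\in\mathcal T\cap\mathcal D_j}\kappa_Q(q)\le C\min\{1,(h_j/\zeta(q))^{p-m}\}.$$
By the margin condition, the expectation of this sum at $q=\eta(X)$ is at most $Ch_j^\beta$. The right-hand side of (4) is thus at most
$$C\sum_{j:\,2^{-j}\ge r}2^{js}h_j^\beta\le Cr^{\beta-s}.$$

**Risk.** Let $Q\notin\mathcal T$ and $q\in\Omega$ with $\operatorname{reg}(a_Q,q)>0$. Put $t=1+\operatorname{dist}(q,Q)/|Q|$. Since $\|q-q_Q\|\le t|Q|$, both $\operatorname{reg}(a_Q,q)$ and $\zeta(q_Q)$ are at most $Ct|Q|$. So either $|Q|<r$, or $t\ge c(|Q|/r)^\delta$. In both cases,
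$$\operatorname{reg}(a_Q,q)\,\kappa_Q(q)\le C|Q|\,t^{1-p}\le Cr^{s+1}|Q|^{-s}.$$
Insert this in (5) and use $\sum_{Q\in\mathcal D_j}\kappa_Q\le C$. The expected excess risk is at most $Cr^{s+1}$ times the right-hand side of (4), which gives $O(r^{\beta+1})=O(\epsilon)$. □
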